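# UNKNOWN DEADLINES AND LEAST MEAN TIME IN QUANTUM SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under mild conditions, a classical search for a stationary object has one plan which is best at every deadline and therefore also minimizes the mean time to detection. This paper treats the corresponding questions for a quantum searcher. A single object has a known prior distribution on finitely or countably many cells, queries are noiseless, and only queries are counted.

The detection-time distributions of searches which never report falsely are characterized, up to a delay of order $t^{2/3}$, by a convex differential constraint. For every prior there is one plan which, when interrupted and measured after $2T+19\sqrt T$ or more queries, does as well as the best plan designed for $T$ queries. The factor 2 cannot be lowered. The least mean time for $N$ equally likely cells is asymptotic to $(\pi+2)\sqrt N/8$. For a prior $p_1\ge p_2\ge\cdots$ it lies, apart from lower order terms, between $0.9640\ldots$ and $1.5500\ldots$ times $\sum p_k\sqrt k$. Both constants are best possible.

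## 1. INTRODUCTION

A search planner seldom knows how long a search will be allowed to run. In classical search theory this ignorance is harmless. Koopman [9] noticed, for exponential detection, that successive increments of effort, each placed as well as possible, add up to a best placement of the total. Stone [13] proved this for arbitrary Borel detection functions when the target has a density, and for concave ones when there are countably many cells. He also gave general conditions for the existence of a uniformly optimal plan, one which is best at all deadlines at once. Such a plan necessarily has the least mean time to detection.

We ask what becomes of these conclusions when the cells can be examined in quantum superposition, as in Grover's algorithm [6]. Two things change. Amplitude can be built up only at a limited rate, so cells which matter only for a late deadline may need attention early. In addition, checking whether the target has been found disturbs the search. The deadline problem and the mean time problem therefore separate.

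The problem with a known deadline is well understood. Zalka [14] proved that Grover's algorithm is optimal for equally likely cells. He, Zhang, and Sun [7] treated an arbitrary prior by reducing it to a concave allocation problem; see also [8]. Their plan depends on the deadline. If the deadline is unknown, the general doubling method of Russell and Zilberstein [12] matches the known-deadline optimum with a delay factor of 4.

Less is known about the mean time. Boyer, Brassard, Høyer, and Tapp [3] showed that stopping early and restarting lowers the mean for $N$ equally likely cells from $(\pi/4)\sqrt N$ to about $0.690\sqrt N$; the mean is also discussed in [14]. For a prior $p_1\ge p_2\ge\cdots$, Montanaro [11] placed the least mean between $0.206\,G-1$ and $\pi e\,G$, where

$$G=G(p)=\sum_k p_k\sqrt k .$$

We know of no earlier determination of the leading constant, even for equally likely cells.

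In section 2 we reduce quantum search over time, with arbitrary intermediate measurements, to a convex allocation problem. In section 3 we show that the delay factor for an unknown deadline, which is 1 in Stone's setting, is exactly 2. The plan attaining it is an explicit transform of a uniformly optimal schedule of the kind constructed in [13]. In section 4 we show that the least mean time for equally likely cells is asymptotic to $0.6426\ldots\sqrt N$, and we find the best constants in both of Montanaro's inequalities.

Several of the tools are borrowed. Comparison with a run in which no target is present is due to Bennett et al. [2], and angular forms of that argument appear in [5], [7], and [14]. Lemma 2.2 builds on amplitude amplification [4] with the unequal weights used in [7]. Weak measurements during a search have been used in [1] and [10].

The framework is as follows. The cells form a set $J$, which is $\{1,\dots,N\}$ or $\{1,2,\dots\}$. The target is in cell $j$ with probability $p_j>0$, and $p_1\ge p_2\ge\cdots$. The searcher's Hilbert space is $\ell^2(J\cup\{0\})\otimes\mathbb C^2\otimes\mathcal K$. Its first two factors have orthonormal bases $\{|k\rangle\}$ and $\{e_0,e_1\}$, and $\mathcal K$ is an arbitrary workspace. When the target is in cell $j$, a *query* applies

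$$O_j=I-2P_j,\qquad P_j=|j\rangle\langle j|\otimes|e_1\rangle\langle e_1|\otimes I .$$

This is the usual search oracle, up to a change of basis. We let $O_0=I$, corresponding to the absence of a target. Operations which do not involve the oracle are free, and time means the number of queries.

Given a unit vector $\psi$ and contractions $A_1,A_2,\dots$, put

$$\psi_j(0)=\psi,\qquad \psi_j(t)=A_tO_j\psi_j(t-1)\qquad\text{for } j\in J\cup\{0\}. \tag{1.1}$$

A *plan* is such a system with every $A_t$ unitary, together with positive operators $F_k(t)$ satisfying $\sum_kF_k(t)\le I$. These describe the measurement to be made if the plan is interrupted at time $t$. The probability of then naming the right cell is

$$D(t)=\sum_jp_jD_j(t),\qquad D_j(t)=\langle\psi_j(t),F_j(t)\psi_j(t)\rangle .$$

Let $V(T)$ be the supremum of $D(T)$ over all plans.

A *certified search* stops of its own accord. It is a system (1.1) together with positive operators $F_k(t)$ satisfying $A_t^*A_t+\sum_kF_k(t)=I$. After query $t$, the outcome $F_k(t)$ means that it stops and reports cell $k$, and the outcome $A_t$ means that it continues. False reports are forbidden:

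$$F_k(t)O_j\psi_j(t-1)=0\qquad\text{for } j\in J\cup\{0\},\ k\ne j .$$

If $\tau$ is the stopping time, then $\Pr_j(\tau>t)=\|\psi_j(t)\|^2$ for integer $t$, and $\|\psi_0(t)\|=1$. The *least mean time* is

$$M(p)=\inf\sum_jp_j\mathrm E_j\tau ,$$

where the infimum is over certified searches.

Randomization and further intermediate measurements are covered by these definitions, since their outcomes may be stored in $\mathcal K$. An algorithm which is always correct when a target is present becomes certified if it spends one more query checking its answer. Thus $M(p)$ differs by at most 1 from the usual zero-error expected query complexity.

The words increasing and decreasing are used in the weak sense. The norm of a vector indexed by $J$ is the $\ell^2$ norm.

## 2. REDUCTION THEOREM

A *profile* is a triple $(\beta,c,\rho)$ of real functions on $[0,\infty)$ with the following properties.

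(i) $\beta$ is nonnegative and locally integrable.

(ii) $c$ is locally absolutely continuous, and $c(0)=1$.

(iii) $\rho$ is decreasing, $c^2\le\rho\le1$, and

$$c'(t)^2\le4\beta(t)\,\bigl(\rho(t)-c(t)^2\bigr)\qquad\text{for a.e. } t. \tag{2.1}$$

A *schedule* assigns a profile $(\beta_j,c_j,\rho_j)$ to each cell, subject to

$$\sum_j\beta_j(t)\le1\qquad\text{for a.e. } t. \tag{2.2}$$

One may think of $\beta_j$ as the share of the current query given to cell $j$, and of $\rho_j$ as the probability that a target in that cell is still unreported. The function $c_j$ is the overlap of the state with the state that would occur without a target.

Three lemmas precede the theorem. The first shows, in particular, that schedules form a convex set.

LEMMA 2.1: Let $(\bar\beta,\bar c,\bar\rho)$ be the average of a jointly measurable family of profiles with respect to a probability measure. If $\bar\beta\le1$ a.e., then this average is a profile.

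PROOF: Write $\mathrm E$ for the average. By (2.1) and the Schwarz inequality,

$$(\mathrm E|c'|)^2\le4\,\mathrm E\beta\;\mathrm E(\rho-c^2)\le4\bar\beta\,(\bar\rho-\bar c^{\,2})\qquad\text{a.e.}$$

The right side is bounded, so Fubini's theorem shows that $\bar c$ is locally absolutely continuous with $\bar c\,'=\mathrm Ec'$. This gives (2.1). The other conditions are immediate.

The next lemma allows the shares given to the cells to be changed during a search without introducing any error. We do not need $\mathcal K$ here, and we abbreviate $v\otimes e_0$ to $v$.

LEMMA 2.2: Let $n\ge1$ be an integer, and let $\alpha=(\alpha_j)$ be a real vector with $\|\alpha\|\le2n$.

(a) There is a unitary procedure with $n+2$ queries which fixes $|0\rangle$ under $O_0$ and which, under $O_j$, maps

$$\cos\theta\,|0\rangle+\sin\theta\,|j\rangle\quad\text{to}\quad\cos(\theta+\alpha_j)\,|0\rangle+\sin(\theta+\alpha_j)\,|j\rangle$$

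for every $\theta$ and every $j\in J$.

(b) After each of these queries there is a measurement, not depending on $j$ or $\theta$, which yields $j$ with probability at least $\sin^2\theta$ whenever $0\le\theta\le\theta+\alpha_j\le\pi/2$.

PROOF: Put $\varphi_j=\alpha_j/(2n)$. Since $\sum\varphi_j^2\le1$, we may choose $u_0\ge0$ so that

$$u=u_0|0\rangle+\sum_k\sin\varphi_k\,|k\rangle$$

is a unit vector. Also $|\varphi_j|\le1<\pi/3$. Define

$$f_j=\frac{|j\rangle-\sin\varphi_j\,u}{\cos\varphi_j}.$$

Then $u$ and $f_j$ are orthonormal, and $|j\rangle=\sin\varphi_j\,u+\cos\varphi_j\,f_j$.

We may conjugate a query by a rotation of $\mathbb C^2$ which depends on the index in the first factor. Thus, for any preassigned real unit vectors $z_k$, one query implements

$$I-2|j\rangle\langle j|\otimes|z_j\rangle\langle z_j| . \tag{2.3}$$

Take every $z_k=e_0$ and follow (2.3) by $2|u\rangle\langle u|-I$. The resulting operator $R_j$ satisfies

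$$R_ju=\cos2\varphi_j\,u+\sin2\varphi_j\,f_j,\qquad R_jf_j=-\sin2\varphi_j\,u+\cos2\varphi_j\,f_j ,$$

and $R_0u=u$.

We next construct a one-query operator $S_j$ such that $S_ju=|0\rangle$ for $j\in J\cup\{0\}$ and $S_jf_j=|j\rangle$ for $j\in J$. Because $\cos^2\varphi_k>1/4$, there is a real unit vector $g_k\in\mathbb C^2$ with

$$\langle e_0,g_k\rangle=1-\frac1{2\cos^2\varphi_k}.$$

First exchange the orthogonal vectors $u\otimes e_0$ and $|0\rangle\otimes e_1$, fixing their orthogonal complement. Second, apply (2.3), with $z_k$ chosen so that the corresponding reflection of $\mathbb C^2$ carries $e_0$ to $g_k$. Third, apply $I-2|u\rangle\langle u|$.

These three steps take $u$ to $|0\rangle\otimes e_1$ under every oracle. The first two take $f_j$ to

$$f_j\otimes e_0+\cos\varphi_j\,|j\rangle\otimes(g_j-e_0).$$

The inner product of this vector with $u$ is $-\tfrac12\tan\varphi_j$, so the third step adds $\tan\varphi_j\,u$ to it. Since $f_j+\tan\varphi_j\,u=|j\rangle/\cos\varphi_j$, the result is $|j\rangle\otimes h_j$ for a unit vector $h_j$. Put $h_0=e_1$. A final free unitary taking $|k\rangle\otimes h_k$ to $|k\rangle\otimes e_0$ for all $k$ completes $S_j$.

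Since $O_j^2=I$, the inverse of $S_j$ also takes one query. The operator $S_jR_j^nS_j^{-1}$ proves (a).

For $0\le i\le n$, the state after $R_j^iS_j^{-1}$ has amplitude $\sin(\theta+(2i+1)\varphi_j)$ on $|j\rangle$. Under the hypothesis of (b),

$$\theta\le\theta+(2i+1)\varphi_j\le\pi/2+\alpha_j\le\pi-\theta .$$

Measuring the first factor therefore proves (b) for the first $n+1$ queries. For the last query it follows from (a).

The third lemma shows that no procedure can turn the states much faster than this one.

LEMMA 2.3: For a plan or a certified search, define

$$a_j(t)=\|P_j\psi_0(t-1)\|,\qquad r_j(t)=\|\psi_j(t)\|,\qquad x_j(t)=|\langle\psi_0(t),\psi_j(t)\rangle| .$$

(a) We have $\|a(t)\|\le1$. If $n,L\ge0$ are integers and $r_j(n)>0$, then

$$\left|\arccos\frac{x_j(n+L)}{r_j(n)}-\arccos\frac{x_j(n)}{r_j(n)}\right|\le\min\Bigl\{\frac\pi2,\ \sum_{t=n+1}^{n+L}2\arcsin a_j(t)\Bigr\}. \tag{2.4}$$

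(b) For any nonnegative vectors $a(t)$ of norm at most 1, the right side of (2.4), as a vector indexed by $j$, has norm at most $2L+2\sqrt L$.

PROOF: The $P_j$ are mutually orthogonal projections, so $\|a(t)\|\le1$. The contraction $A_t$ preserves the norm of $\psi_0(t-1)$, and hence $A_t^*A_t$ fixes that vector. It follows that

$$x_j(t)=|\langle O_j\psi_0(t-1),\psi_j(t-1)\rangle| .$$

The angle $\arccos(|\langle v,w\rangle|/\|v\|\|w\|)$ satisfies the triangle inequality. The angle between $\psi_0(t-1)$ and $O_j\psi_0(t-1)$ is $\arccos|1-2a_j(t)^2|\le2\arcsin a_j(t)$. Thus, with $r=r_j(t-1)>0$,

$$\left|\int_{x_j(t-1)}^{x_j(t)}\frac{dx}{\sqrt{r^2-x^2}}\right|\le2\arcsin a_j(t).$$

For $t>n$ this remains true when $r$ is increased to $r_j(n)$. With that value of $r$ it also holds if $r_j(t-1)=0$, since both limits then vanish. Summing over $t$ gives (2.4), the bound $\pi/2$ being obvious.

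The power series of the arcsine has nonnegative coefficients, so

$$2\arcsin a\le2a+(\pi-2)a^2\qquad\text{for } 0\le a\le1. \tag{2.5}$$

The right side of (2.4) is therefore at most $2\sum_ta_j(t)+\epsilon_j$, where $\epsilon_j=\min\{\pi/2,(\pi-2)\sum_ta_j(t)^2\}$. The first term has norm at most $2L$, and $\sum_j\epsilon_j^2\le(\pi/2)(\pi-2)L\le4L$. This proves (b).

THEOREM 2.4: (a) For every schedule there is a certified search such that

$$\Pr\nolimits_j\bigl(\tau>t+4\sqrt t+3\bigr)\le\rho_j(t)\qquad\text{for } j\in J,\ t\ge0.$$

(b) For every certified search there is a schedule such that

$$\rho_j\bigl(t+15(1+t)^{2/3}\bigr)\le\Pr\nolimits_j(\tau>t)\qquad\text{for } j\in J,\ t\ge0.$$

PROOF: To prove (a), let $t_i=i^2$. We arrange that after $i^2+2i$ queries the vector (1.1) is $|0\rangle$ under $O_0$ and is

$$c_j(t_i)\,|0\rangle+\sqrt{\rho_j(t_i)-c_j(t_i)^2}\;|j\rangle \tag{2.6}$$

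under $O_j$. Starting from $|0\rangle$ achieves this for $i=0$.

Suppose it holds for $i$. Put $r=\sqrt{\rho_j(t_i)}$ and

$$\alpha_j=\arccos\frac{c_j(t_{i+1})}r-\arccos\frac{c_j(t_i)}r,$$

with $\alpha_j=0$ if $r=0$. For $\tilde r>r$, (2.1) shows that the derivative of $\arccos(c_j/\tilde r)$ has absolute value at most $2\sqrt{\beta_j}$ a.e. on $[t_i,t_{i+1}]$. Letting $\tilde r$ decrease to $r$, and then using Minkowski's inequality and (2.2), we obtain

$$|\alpha_j|\le\int_{t_i}^{t_{i+1}}2\sqrt{\beta_j}\,dt,\qquad\|\alpha\|\le2(2i+1).$$

By Lemma 2.2, a further $2i+3$ queries turn (2.6) into

$$c_j(t_{i+1})\,|0\rangle+\sqrt{\rho_j(t_i)-c_j(t_{i+1})^2}\;|j\rangle .$$

Since $\rho_k$ is decreasing, there are numbers $d_k\in[0,1]$ with

$$d_k^2\bigl(\rho_k(t_i)-c_k(t_{i+1})^2\bigr)=\rho_k(t_{i+1})-c_k(t_{i+1})^2 .$$

Make the measurement on the first factor which reports $k$ with operator $(1-d_k^2)|k\rangle\langle k|$ and continues with the contraction $|0\rangle\langle0|+\sum_kd_k|k\rangle\langle k|$. It makes no false report, and it produces (2.6) for $i+1$.

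Hence $\Pr_j(\tau>i^2+2i)=\rho_j(i^2)$ for every $i$. Taking $i=\lceil\sqrt t\,\rceil$ gives (a).

To prove (b), let $L_i=(i+1)^3-i^3$, $s_0=0$, and $s_{i+1}=s_i+L_i+\sqrt{L_i}$. On $[s_i,s_{i+1})$, with $r=r_j(i^3)$, set

$$\rho_j=r^2,\qquad c_j=r\cos\theta_j,\qquad\beta_j=(\theta_j')^2/4 .$$

Here $\theta_j$ runs linearly from $\arccos(x_j(i^3)/r)$ to $\arccos(x_j((i+1)^3)/r)$, and $\theta_j=0$ if $r=0$.

Then $c_j$ is continuous, $\rho_j$ is decreasing, and (2.1) holds with equality. Lemma 2.3 gives (2.2). Moreover $\rho_j(s_i)=\Pr_j(\tau>i^3)$ and $s_i\le i^3+2i^2$. For $i=\lceil t^{1/3}\rceil$ we have

$$i^3+2i^2\le t+5t^{2/3}+7t^{1/3}+3\le t+15(1+t)^{2/3},$$

and (b) follows.

## 3. UNKNOWN DEADLINE

We begin by bounding $V(T)$ by the value of a classical allocation problem. A sharper form of this connection is given in [7]. Let

$$b(y)=\sin^2\sqrt y\qquad\text{for } 0\le y\le\pi^2/4,$$

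$$v(Y)=\sup\Bigl\{\sum_jp_jb(q_j):0\le q_j\le\pi^2/4,\ \sum_jq_j\le Y\Bigr\}.$$

LEMMA 3.1: For a plan, let $m_j(t)=\langle\psi_0(t),F_j(t)\psi_0(t)\rangle^{1/2}$. Then $\|m(t)\|\le1$ and

$$\arcsin\sqrt{D_j(t)}\le\arcsin m_j(t)+\sum_{s=1}^t2\arcsin a_j(s). \tag{3.1}$$

Consequently $V(T)\le v(Y_T)$, where $\sqrt{Y_T}=2(T+1)+2\sqrt{T+1}$.

PROOF: The bound on $m(t)$ follows from $\sum_jF_j(t)\le I$. Let $\xi=\arcsin\sqrt{D_j(t)}$ and $\zeta=\arcsin m_j(t)$. Applying the Schwarz inequality to $F_j(t)$ and to $I-F_j(t)$ gives

$$x_j(t)\le\sin\xi\sin\zeta+\cos\xi\cos\zeta=\cos(\xi-\zeta).$$

Thus $\xi\le\zeta+\arccos x_j(t)$, and (2.4) with $n=0$ gives (3.1).

Now put $q_j=(\arcsin\sqrt{D_j(T)})^2$. Lemma 2.3(b), applied to the $T+1$ vectors $a(1),\dots,a(T),m(T)$, gives $\sum q_j\le Y_T$. Since $D(T)=\sum p_jb(q_j)$, the lemma follows.

The classical problem has a uniformly optimal solution, obtained by maximizing a pointwise Lagrangian as in [13]. Indeed, $b'(y)=\sin(2\sqrt y)/(2\sqrt y)$ decreases strictly from 1 to 0. For $\lambda>0$ the maximizer $q_j(\lambda)$ of $p_jb(y)-\lambda y$ is therefore unique, continuous and decreasing in $\lambda$, and zero when $p_j\le\lambda$. It tends to $\pi^2/4$ as $\lambda\to0$. Only finitely many $p_j$ exceed a given $\lambda$, so $\sum_jq_j(\lambda)$ is continuous.

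For $0\le Y<|J|\pi^2/4$, choose $\lambda$ with $\sum_jq_j(\lambda)=Y$ and let $\eta_j(Y)=q_j(\lambda)$. For any larger $Y$, let $\eta_j(Y)=\pi^2/4$. Each $\eta_j$ is increasing, $\eta_j(0)=0$, and

$$\sum_jp_jb(\eta_j(Y))=v(Y),\qquad\sum_jd\eta_j(Y)\le dY . \tag{3.2}$$

A quantum searcher cannot in general follow $\eta$ at the known-deadline pace. The vector of angles $\sqrt{\eta_j(Y)}$ lies within $\sqrt Y$ of the origin, but the curve which it traces can be much longer. We shall instead begin work on every increment of $\eta$ before it is due.

THEOREM 3.2: For every prior there is a plan such that

$$D(t)\ge V(T)\qquad\text{whenever } T\ge1 \text{ and } t\ge2T+19\sqrt T .$$

PROOF: For $t>0$ define

$$\beta_j(t)=t^2\int_{t^2}^\infty\frac{d\eta_j(Y)}{Y^2},\qquad\theta_j(t)=\min\Bigl\{\frac\pi2,\ \int_0^t2\sqrt{\beta_j(s)}\,ds\Bigr\}, \tag{3.3}$$

and let $\theta_j(0)=0$. By (3.2), $\sum_j\beta_j(t)\le1$. Hence $\|\theta(t)-\theta(s)\|\le2|t-s|$.

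The number $2\sqrt{\beta_j(s)}$ is the norm in $L^2(d\eta_j)$ of the function $Y\mapsto(2s/Y)\mathbf 1\{Y>s^2\}$. The integral of this function over $0\le s\le t$ equals 1 when $0<Y\le t^2$. Minkowski's inequality therefore gives $\int_0^t2\sqrt{\beta_j}\,ds\ge\sqrt{\eta_j(t^2)}$, and so

$$\sum_jp_j\sin^2\theta_j(t)\ge v(t^2). \tag{3.4}$$

Start from $|0\rangle$. For $i=0,1,\dots$ in turn, apply Lemma 2.2 with $n=2i+1$ and $\alpha=\theta((i+1)^2)-\theta(i^2)$. After $i^2+2i$ queries, the state under $O_j$ is $\cos\theta_j(i^2)|0\rangle+\sin\theta_j(i^2)|j\rangle$. Each $\theta_j$ is increasing, so Lemma 2.2(b) and (3.4) show that

$$D(t)\ge v(i^4)\qquad\text{for all } t\ge i^2+2i .$$

Take $i=\lceil Y_T^{1/4}\rceil$. Then $v(i^4)\ge V(T)$ by Lemma 3.1. For $T\ge1$ we have $\sqrt{Y_T}\le2T+5\sqrt T\le7T$, whence

$$i^2+2i\le\sqrt{Y_T}+4Y_T^{1/4}+3\le2T+19\sqrt T .$$

The theorem follows.

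The factor 2 cannot be reduced, even if only large deadlines are considered. In particular, a uniformly optimal plan need not exist.

EXAMPLE 3.3: Fix $0<d<2$ and $T_0$. Let $p_k$ be proportional to $2^{-k}$, with $J$ infinite or with $N$ sufficiently large in terms of $d$ and $T_0$. We claim that for every plan there is a $T\ge T_0$ such that $D(t)<V(T)$ for all $t\le dT$.

Suppose instead that for each $T\ge T_0$ there is a time $t(T)\le dT$ with $D(t(T))\ge V(T)$. Put $T_k=\lceil\pi\sqrt k/4\rceil+3$. Apply Lemma 2.2 with $\alpha_j=\pi/2$ for $j\le16(T_k-2)^2/\pi^2$ and $\alpha_j=0$ otherwise. Since $16(T_k-2)^2/\pi^2\ge k+2\sqrt k+1$, we get

$$1-V(T_k)\le2^{-k-2\sqrt k}.$$

Choose $\ell$ with $d\pi/4<\ell<\pi/2$. For $k\ge k_0$, where $k_0$ depends only on $d$, $\ell$, and $T_0$, the time $t_k=t(T_k)$ is defined and satisfies $t_k\le\ell\sqrt k$. Since $p_k\ge2^{-k}$, we have $1-D_k(t_k)\le2^{-2\sqrt k}$. By (3.1),

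$$\frac\pi2\bigl(1-2^{-\sqrt k}\bigr)\le\frac\pi2\,m_k(t_k)+\sum_{1\le s\le\ell\sqrt k}2\arcsin a_k(s). \tag{3.5}$$

Divide by $k$ and sum over $k_0\le k\le K$, where $K\in J$. The left side gives $(\pi/2)\log K+O(1)$.

There are $O(T)$ values of $k$ with $T_k=T$. Each is at least a constant multiple of $T^2$, and the corresponding numbers $m_k(t_k)$ have squares summing to at most 1. By the Schwarz inequality they contribute $O(T^{-3/2})$. The first term on the right of (3.5) thus contributes $O(1)$ in all.

For the last term, fix $s$ and put $z=s^2/\ell^2$. By (2.5) and the Schwarz inequality,

$$\sum_{k\ge z}\frac{2\arcsin a_k(s)}k\le2\Bigl(\frac1z+\frac1{z^2}\Bigr)^{1/2}+\frac2z\le\frac{2\ell}s+\frac{4\ell^2}{s^2}.$$

The sum of these bounds over $s\le\ell\sqrt K$ is $\ell\log K+O(1)$. We conclude that $(\pi/2-\ell)\log K\le O(1)$, with a constant independent of $J$ and of the plan. This is false for large $K$, which proves the claim.

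REMARK 3.4: A plan is told when its time is up and then makes one measurement. If no notice is given, the search must already have reported the target. In that case a delay factor of $\pi$ suffices.

To see this, let $t_Y=(\pi/2)\sqrt Y$ and consider the profile

$$\beta=\frac{4t^2}{\pi^2Y^2},\qquad c=\cos\frac{\pi t^2}{2t_Y^2},\qquad\rho=1\qquad\text{for } t<t_Y,$$

with all three functions zero for $t\ge t_Y$. For cell $j$, average over $Y$ with the probability measure $d\,b(\eta_j(Y))$. This measure is at most $d\eta_j(Y)$, because $b'\le1$. Thus (3.2) gives (2.2), and Lemma 2.1 gives a schedule with $\sum_jp_j(1-\rho_j(t_Y))=v(Y)$.

By Theorem 2.4(a) and Lemma 3.1, a single certified search stops by time $\pi T+O(\sqrt T)$ with probability at least $V(T)$, for every $T\ge1$. A certified search can be turned into a plan by deferring its measurements, so Example 3.3 rules out factors below 2. We have not determined the best factor for this variant.

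## 4. MEAN TIME

For a schedule, let $w_j=\int_0^\infty\rho_j\,dt$. Define

$$W(p)=\inf\sum_jp_jw_j ,$$

the infimum of a linear functional over the convex set of schedules.

THEOREM 4.1: For every prior,

$$M(p)\le W(p)+4\sqrt{W(p)}+3,\qquad W(p)\le M(p)+15\,(1+M(p))^{2/3}.$$

Moreover, for every schedule there is a certified search with $\mathrm E_j\tau\le w_j+4\sqrt{w_j}+3$ for all $j$.

PROOF: Let $Z_j$ be a random variable in $[0,\infty]$ with $\Pr(Z_j>t)=\rho_j(t+)$, so that its mean is $w_j$. In Theorem 2.4(a), the law of $\tau$ under $O_j$ is stochastically dominated by that of $Z_j+4\sqrt{Z_j}+3$. In Theorem 2.4(b), $Z_j$ is stochastically dominated by $\tau+15(1+\tau)^{2/3}$. Both transformations are increasing and concave. Jensen's inequality, applied for each $j$ and then to the average over $j$, gives all three assertions.

Thus $M(p)/W(p)\to1$ whenever either quantity tends to infinity, uniformly over priors. We now evaluate $W$ for equally likely cells. Put

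$$\kappa_0=\frac{\pi+2}8=0.6426\ldots$$

THEOREM 4.2: If $p$ is uniform on $N$ cells, then $W(p)=\kappa_0\sqrt N$. Hence

$$M(p)=\kappa_0\sqrt N+O(N^{1/3}).$$

PROOF: Take a schedule with $\sum w_j<\infty$ and average its $N$ profiles. By Lemma 2.1 the result is a profile $(\beta,c,\rho)$ with $\beta\le1/N$. Since $\rho$ is decreasing and integrable, $c(t)\to0$. Define

$$h(c)=\begin{cases}2c,&0<c\le1/\sqrt2,\\ (1-c^2)^{-1/2},&1/\sqrt2<c<1.\end{cases}$$

Then $h(c)\sqrt{\rho-c^2}\le\rho$ whenever $c^2\le\rho\le1$. In the first case this is the inequality between the arithmetic and geometric means. In the second it is equivalent to $\rho(1-\rho)\le c^2(1-\rho^2)$, which holds because $c^2\ge1/2$.

By (2.1), $\rho\ge\tfrac12\sqrt N\,h(c)|c'|$ a.e. on the set where $0<c<1$. As $c$ passes from 1 to 0,

$$\frac1N\sum_jw_j=\int_0^\infty\rho\,dt\ge\frac{\sqrt N}2\int_0^1h(c)\,dc=\frac{\sqrt N}2\Bigl(\frac12+\frac\pi4\Bigr)=\kappa_0\sqrt N .$$

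For the reverse inequality let $\omega=2/\sqrt N$ and $t_0=\pi/(4\omega)$. Give every cell the profile with $\beta=1/N$ and

$$c=\cos\omega t,\quad\rho=1\quad\text{for } t\le t_0;\qquad c=\frac{e^{-\omega(t-t_0)}}{\sqrt2},\quad\rho=2c^2\quad\text{for } t>t_0 .$$

Then (2.1) holds with equality, and $w_j=t_0+1/(2\omega)=\kappa_0\sqrt N$. Theorem 4.1 completes the proof.

In words, the searcher should run Grover's algorithm undisturbed until a measurement would succeed with probability one half. From then on it should measure just strongly enough to hold that conditional probability at one half. The schedule treats all cells alike, so $\kappa_0$ is also the best constant for the largest of the means $\mathrm E_j\tau$.

For general priors we need one more profile. Let $\vartheta=1.3932\ldots$ be the root of $\tan\vartheta=4\vartheta$ in $(0,\pi/2)$, and put

$$\gamma=\cos\vartheta,\qquad\Lambda=\sqrt{\vartheta^2+3/16},\qquad\kappa_1=\Lambda(1+2\gamma^2)=1.5500\ldots$$

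Define

$$(\hat\beta,\hat c,\hat\rho)(x)=\begin{cases}\bigl(\vartheta^2x^2,\ \cos(\vartheta x^2),\ 1\bigr),&0\le x\le1,\\[2pt] \bigl(3/(16x^2),\ \gamma x^{-3/2},\ 4\gamma^2x^{-3}\bigr),&x>1.\end{cases}$$

Since $\gamma<1/2$, this is a profile, with equality in (2.1). It satisfies

$$\int_0^\infty\hat\rho\,dx=1+2\gamma^2,\qquad\int_0^\infty\frac{\hat\beta}x\,dx=\frac{\Lambda^2}2 . \tag{4.1}$$

The next lemma expresses its optimality when effort at time $x$ carries the Lagrange multiplier $16\gamma^2/x$.

LEMMA 4.3: Let $\lambda=16\gamma^2$. There is an absolute constant $K$ such that, for $X\ge1$ and every profile with $c=1$ near 0,

$$\int_0^X\Bigl(\rho+\frac{\lambda\beta}x\Bigr)dx\ge1+2\gamma^2+\frac{\lambda\Lambda^2}2-KX^{-1/2}.$$

PROOF: Define the continuous functions

$$\nu(x)=\begin{cases}4\gamma\sin\vartheta/\sin(\vartheta x^2),&0<x\le1,\\ 4\gamma x^{-1/2},&x>1,\end{cases}\qquad z(x)=\frac{x\nu(x)^2}\lambda .$$

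For $x\ge1$ we have $z=1$. For $x\le1$ we have $z=x\sin^2\vartheta/\sin^2(\vartheta x^2)$, whose logarithmic derivative is

$$\frac{1-4\vartheta x^2\cot(\vartheta x^2)}x .$$

This is nonpositive, because $y\cot y$ decreases to $1/4$ as $y$ increases to $\vartheta$. Thus $z\ge1$ everywhere. Using $\sin\vartheta=4\vartheta\gamma$, direct computation on each of the two intervals gives

$$\nu'=-2z\hat c,\qquad\frac{\lambda\hat\beta}x=z(\hat\rho-\hat c^{\,2}),\qquad(z-1)(1-\hat\rho)=0 . \tag{4.2}$$

For any profile, (2.1) gives

$$-\nu c'\le2\nu\sqrt{\beta(\rho-c^2)}\le\frac{\lambda\beta}x+z(\rho-c^2).$$

Since $z\ge1$ and $\rho\le1$, it follows that

$$\rho+\frac{\lambda\beta}x\ge1-z+zc^2-\nu c'\qquad\text{a.e.}$$

By (4.2), equality holds for $(\hat\beta,\hat c,\hat\rho)$. Subtract this equality and use $z(c^2-\hat c^{\,2})\ge2z\hat c\,(c-\hat c)=-\nu'(c-\hat c)$. The result is

$$\rho+\frac{\lambda\beta}x\ge\hat\rho+\frac{\lambda\hat\beta}x-\bigl(\nu(c-\hat c)\bigr)' .$$

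Integrate over $[\epsilon,X]$. For small $\epsilon$ the boundary term at $\epsilon$ is $\nu(\epsilon)(1-\hat c(\epsilon))\ge0$. The boundary term at $X$ is at least $-\nu(X)=-4\gamma X^{-1/2}$. The integral of $\hat\rho+\lambda\hat\beta/x$ over $[X,\infty)$ is $O(X^{-2})$. Letting $\epsilon\to0$ and using (4.1) proves the lemma.

THEOREM 4.4: For every prior $p_1\ge p_2\ge\cdots$ with $G=\sum p_k\sqrt k<\infty$,

$$\tfrac32\kappa_0\,G-O(G^{2/3})\le M(p)\le\kappa_1G+O(G^{1/2}), \tag{4.3}$$

where the implied constants are absolute. The upper bound is met by a search which depends only on the order of the cells and has $\mathrm E_k\tau\le\kappa_1\sqrt k+O(k^{1/4})$ for every $k$.

Both leading constants are best possible. As $N\to\infty$, the ratio $M(p)/G(p)$ tends to $\tfrac32\kappa_0=0.9640\ldots$ for the uniform prior on $N$ cells, and to $\kappa_1$ for the prior on $N$ cells proportional to $k^{-3/2}$.

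PROOF: A schedule restricted to the first $n$ cells is again a schedule. Hence $\sum_{k\le n}w_k\ge\kappa_0n^{3/2}$ by Theorem 4.2. Multiply by $p_n-p_{n+1}$, with $p_{N+1}=0$ if $J$ is finite, and sum over $n$. This gives

$$\sum_kp_kw_k\ge\kappa_0\sum_kp_k\bigl(k^{3/2}-(k-1)^{3/2}\bigr)\ge\tfrac32\kappa_0(G-1). \tag{4.4}$$

For $y>0$ put $\sigma=\Lambda\sqrt y$. The rescaled triple

$$\bigl(\sigma^{-2}\hat\beta(t/\sigma),\ \hat c(t/\sigma),\ \hat\rho(t/\sigma)\bigr)$$

is a profile. Give cell $k$ the average of these profiles over $k-1<y<k$. For $t>0$, the substitution $x=t/\sigma$ and (4.1) show that

$$\sum_k\beta_k(t)\le\int_0^\infty\frac{\hat\beta(t/\sigma)}{\sigma^2}\,dy=\frac2{\Lambda^2}\int_0^\infty\frac{\hat\beta(x)}x\,dx=1 .$$

By Lemma 2.1 we have a schedule, and

$$w_k=\kappa_1\int_{k-1}^k\sqrt y\,dy\le\kappa_1\sqrt k . \tag{4.5}$$

Now (4.4), (4.5), and Theorem 4.1 give (4.3) and the bound on $\mathrm E_k\tau$.

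For the uniform prior $G\sim\frac23\sqrt N$, so the first limit follows from Theorem 4.2.

For the second limit, take any schedule on $N$ cells and delay it by one unit of time, setting $\beta_k=0$ and $c_k=\rho_k=1$ on $[0,1]$. This replaces $w_k$ by $w_k+1$. With $\sigma=\Lambda\sqrt k$, apply Lemma 4.3 to the profile

$$\bigl(\sigma^2\beta_k(\sigma x),\ c_k(\sigma x),\ \rho_k(\sigma x)\bigr)$$

and to $X=\sqrt{N/k}$. After division by $k$ we obtain

$$\frac{w_k+1}{\Lambda k^{3/2}}+\lambda\Lambda^2\int_1^{\Lambda\sqrt N}\frac{\beta_k(t)}t\,dt\ge\frac1k\Bigl(1+2\gamma^2+\frac{\lambda\Lambda^2}2-K(k/N)^{1/4}\Bigr).$$

Sum over $k\le N$. By (2.2) the integral terms total at most $\frac12\lambda\Lambda^2\log N+O(1)$, and $\sum_{k\le N}k^{-1}(k/N)^{1/4}\le4$. Therefore

$$\sum_{k\le N}k^{-3/2}w_k\ge\kappa_1\log N-O(1).$$

Let $p_k=k^{-3/2}/H_N$, where $H_N=\sum_{k\le N}k^{-3/2}$ lies between 1 and 3. Then $G=(\log N+O(1))/H_N$ tends to infinity, and the last inequality gives $W(p)\ge\kappa_1G-O(1)$. Together with Theorem 4.1 and (4.3), this shows that $M(p)/G\to\kappa_1$ and finishes the proof.
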